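\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MIN}{\mathrm{MIN}}
\newcommand{\ISMIN}{\mathrm{ISMIN}}
\newcommand{\concept}[1]{\textbf{#1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{On the Initial Segment Property of Translation Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An address translation is a walk from the root to a leaf in a tree of height
$d$. The nodes of the tree are cached. The offline replacement strategy ISMIN
keeps the cached nodes connected to the root. Jurkiewicz and Mehlhorn proved
that, starting from empty caches, ISMIN with $W+d$ cells performs no more
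insertions than the best unrestricted strategy with $W$ cells.

We prove this theorem by one short induction. The proof constructs no
intermediate strategy and uses no earlier result, not even the optimality of
Belady's rule. It also shows that $d-1$ additional cells suffice if $d\ge1$ and
$W\ge2$; in general, fewer do not. By a separate argument, we show that any
online strategy can be made to keep its nodes connected to the root, using $d$
additional cells and no additional insertions.
\end{abstract}

\section{Introduction}

A cache is easier to build and easier to analyze when its content has
structure. Structure also restricts the replacement strategy. Before imposing
it, one wants to know its price.

In the VAT (virtual address translation) model of Jurkiewicz and
Mehlhorn~\cite{JM}, every memory access walks down a tree of height $d$, and
each node on the way must be in a cache when it is visited. The natural
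structure here is the \emph{initial segment property}: a node is cached only if
its parent is. The best unrestricted strategy, MIN, need not have this
property. It may, for example, pass the lower part of a rarely used path through
a single cell. The strategy ISMIN has the property by design. The main
structural theorem of~\cite{JM} says that $d$ cells make up for the restriction:
\[ \ISMIN(W+d)\le\MIN(W). \]
Here the arguments are cache sizes, and both sides count insertions into an
initially empty cache, see Section~\ref{sec:model}. The original proof takes
several pages. It analyzes the behavior of MIN within a translation and then
transforms MIN into ISMIN in four stages.

Is a transformation needed? We show that counting suffices, see
Section~\ref{sec:main}. \emph{At the last moment at which ISMIN evicts a node
that it will need again, all but $d$ of its cells hold nodes that are still to
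be accessed.} A competitor with $d$ fewer cells cannot hold more such nodes, and
hence cannot do better from then on. Induction takes care of the time before
this moment.

The same count saves one of the $d$ cells (for $d\ge1$ and $W\ge2$) and reproves
that ISMIN is optimal among the strategies with the initial segment property,
see Section~\ref{sec:further}. Jurkiewicz and Mehlhorn also conjectured that $d$
cells suffice to add the property to any strategy at no cost. We give such a
conversion, and it works online, see Section~\ref{sec:online}. The proof of the
main theorem does not depend on these additions. We compare it with the earlier
arguments in Section~\ref{sec:discussion}.

\paragraph{Related Work:}
The closest work is a recent lemma of Zhang~\cite[Lemma~1]{Zhang} on prefix
caches for language models. In that setting, a requested path must be in the
cache all at once, and the lemma says that the initial segment property then
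leaves the offline optimum unchanged. The proof requests every path twice and
appeals to the optimality of Belady's rule on the doubled sequence. The
inequality above can be derived from it, and this is the simplest earlier route
that we know. Online caching under dependency constraints is studied
in~\cite{TreeCaching,Dallot}.

Belady's rule~\cite{Belady} evicts the page whose next use is farthest away.
Short proofs of its optimality are given in~\cite{VanRoy,Vogler,Lee}. Bounding
the faults in a time window by the number of distinct pages minus the cache size
is standard~\cite{ST}. It is also known that such windows determine the offline
optimum; Mari et al.~\cite[Section~2.2]{Mari}, building on D\"urr and
Hurand~\cite{DH}, give a recurrence of this kind for paging with prefetching.
The fact that a node is needed before its descendants is used in both~\cite{JM}
and~\cite{Zhang}. Our contribution is to combine these two ideas into a direct
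comparison of ISMIN with an arbitrary strategy on a smaller cache.

\section{The Translation Cache and Its Replacement Strategies}\label{sec:model}

We use the model of~\cite{JM}. The translation tree is a complete $K$-ary tree
of height $d$, where $K\ge2$. A node counts as its own ancestor and descendant
unless we say \emph{proper}. A \concept{translation} accesses the $d+1$ nodes of
a root-to-leaf path from the top down. We fix an arbitrary finite sequence of
translations and write
\[ r_1,r_2,\ldots,r_N \]
for the nodes accessed, in order. The \concept{current path} at time $t$ is the
whole root-to-leaf path of the translation to which access $t$ belongs.

A \concept{strategy with $W$ cells} maintains a set of at most $W$ nodes, its
cache. The cache starts empty and must contain $r_t$ at access $t$. Between
accesses, the strategy may insert and evict any nodes, and it may know the whole
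sequence. Its \concept{cost} is the number of insertions. We write $\MIN(W)$ for
the least cost of a strategy with $W$ cells.

A strategy is \concept{lazy} if it acts before access $t$ only when $r_t$ is
missing, in which case it evicts one node if the cache is full and then inserts
$r_t$. We say that these actions happen at time $t$. An
\concept{initial segment} is a set of nodes that is closed under taking
ancestors. A strategy has the \concept{initial segment property (ISP)} if its
cache is always an initial segment.

\begin{definition}[\cite{JM}]
A cached node is a \concept{candidate} if it is off the current path and none of
its proper descendants is cached. For a cache with $M>d$ cells, \concept{ISMIN}
is the lazy strategy that always evicts a candidate whose next access is latest.
A node that is never accessed again has its next access at time $\infty$, and
ties are broken arbitrarily. We write $\ISMIN(M)$ for its cost.
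\end{definition}

The rule can always be applied. When $r_t$ is missing, at most $d$ cached nodes
are on the current path. A full cache therefore has nodes off the path, and a
deepest one is a candidate. ISMIN has ISP because it evicts only nodes without
cached children and inserts only the root or a child of a cached node.

\section{ISMIN versus MIN}\label{sec:main}

\subsection{The Counting Argument}

ISMIN looks only at candidates, but its choice tells us about all cached nodes
off the current path.

\begin{lemma}\label{lem:keep}
Suppose that ISMIN evicts $v$ at time $t$ and that $v$ is accessed in the time
interval $(t,n]$. Then every node $u$ that is cached just before the eviction
and is off the current path is also accessed in $(t,n]$.
\end{lemma}

\begin{proof}
Let $w$ be a deepest descendant of $u$ that is cached just before the eviction.
Since $u$ is off the current path, so is $w$. Thus $w$ is a candidate, and its
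next access is no later than that of $v$. This access belongs to a translation
that starts after time $t$ and visits $u$ on the way to $w$.
\end{proof}

\begin{theorem}[Jurkiewicz and Mehlhorn]\label{thm:main}
$\ISMIN(W+d)\le\MIN(W)$ for every $W\ge1$.
\end{theorem}

\begin{proof}
Run ISMIN with $W+d$ cells and any strategy $R$ with $W$ cells on the whole
sequence. Let $f(n)$ and $g(n)$ be their respective numbers of insertions up to
access $n$. We show $f(n)\le g(n)$ by strong induction on $n$.

Fix $n$, and call an eviction by ISMIN \emph{costly} if the evicted node is
accessed again by time $n$. If no eviction is costly, then $f(n)$ is the number
of distinct nodes among $r_1,\ldots,r_n$, and $R$ must insert these nodes too.

Otherwise, let $t<n$ be the time of the last costly eviction. Let
$X=\{r_t,\ldots,r_n\}$, and let $S$ and $A$ be the caches of ISMIN and $R$ at
access $t$. The cache $S$ is full. By Lemma~\ref{lem:keep}, every node of
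$S\setminus X$ is on the current path. This path has $d+1$ nodes, and one of
them, $r_t$, is in $X$. Hence $|S\cap X|\ge(W+d)-d=W$, and so
\begin{equation}\label{eq:key}
|S\cap X|\ \ge\ |A\cap X|.
\end{equation}
No later eviction is costly. In $(t,n]$, ISMIN therefore inserts only nodes of
$X\setminus S$, and each of them at most once. Between accesses $t$ and $n$, the
strategy $R$ must insert every node of $X\setminus A$. Thus
\[ f(n)-f(t)\ \le\ |X\setminus S|\ \le\ |X\setminus A|\ \le\ g(n)-g(t). \]
Adding the induction hypothesis $f(t)\le g(t)$ gives $f(n)\le g(n)$.
\end{proof}

\subsection{Two Further Relationships}\label{sec:further}

The cache sizes enter the proof only through~\eqref{eq:key}. In the next two
theorems, we therefore keep the induction and its notation and only
verify~\eqref{eq:key}.

\begin{theorem}\label{thm:sharp}
If $d\ge1$ and $W\ge2$, then $\ISMIN(W+d-1)\le\MIN(W)$.
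\end{theorem}

\begin{proof}
ISMIN is defined because $W+d-1>d$. The node evicted at time $t$ is accessed by
time $n$ in a later translation, so the root is in $X$. The node $r_t$ is not
the root, since it was missing from a nonempty initial segment. Hence two nodes
of the current path are in $X$, and
$|S\cap X|\ge(W+d-1)-(d-1)=W\ge|A\cap X|$.
\end{proof}

\begin{remark}
For no $d\ge1$ can $d-1$ be replaced by $d-2$. Take two root-to-leaf paths $P$
and $Q$ that share only the root, translate along $P,Q,P$, and let $W=d+2$. An
unrestricted strategy can keep $P$ and pass the rest of $Q$ through the one
remaining cell, at cost $2d+1$. A strategy with ISP and $W+d-2=2d$ cells holds
all of $Q$ when it accesses the leaf of $Q$. As $|P\cup Q|=2d+1$, it has by then
evicted a node of $P$, and so it pays at least $2d+2$. This confirms the
expectation in~\cite{JM} that about $d$ additional cells are necessary.
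\end{remark}

\begin{theorem}[Jurkiewicz and Mehlhorn]\label{thm:opt}
Let $M>d$. Every strategy $R$ with ISP and $M$ cells, lazy or not, has cost at
least $\ISMIN(M)$.
\end{theorem}

\begin{proof}
The node $r_t$ was missing from an initial segment, so $S$ contains no proper
descendant of $r_t$. The nodes of $S\setminus X$ are on the current path and
hence are ancestors of $r_t$. They belong to $A$ because $R$ has ISP. Thus
$S\setminus X\subseteq A\setminus X$. Together with $|S|=M\ge|A|$, this
gives~\eqref{eq:key}.
\end{proof}

\section{Online Strategies and the Initial Segment Property}\label{sec:online}

ISMIN needs to know the future. The conjecture in~\cite{JM} is that any strategy
can be given ISP at no cost by storing higher nodes in place of lower ones and
spending $d$ cells on the current path. We carry out this plan without
lookahead. To move nodes up, we use the insertion rule of digital search
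trees~\cite{CE}.

\begin{lemma}\label{lem:lift}
There is a map $\sigma$ from sets of nodes to initial segments such that
\begin{enumerate}
\item $|\sigma(A)|=|A|$ for all $A$,
\item $\sigma(A)=A$ if $A$ is an initial segment, and
\item $\sigma(A)\subseteq\sigma(B)$ if $A\subseteq B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an order of all nodes in which parents precede their children. Start with
$I_A=\emptyset$ and go through the nodes $v$ in this order. If $v\in A$, add to
$I_A$ the highest ancestor of $v$ that is not yet in $I_A$. There is one, since
$I_A$ so far contains only ancestors of earlier nodes and hence does not contain
$v$. Let $\sigma(A)$ be the final $I_A$. It is an initial segment of size $|A|$.
If $A$ is an initial segment, each $v\in A$ in turn adds itself.

For the third claim, run the process for $A$ and $B$ side by side. We show that
$I_A\subseteq I_B$ is preserved. If $v$ adds $u$ to $I_A$, all proper ancestors
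of $u$ are already in $I_A$ and hence in $I_B$. So either $u$ is already in
$I_B$, or $v$ adds it now.
\end{proof}

\begin{theorem}\label{thm:online}
For every strategy $R$ with $W$ cells, there is a lazy strategy $R'$ with ISP
and $W+d$ cells whose cost is at most that of $R$. Its action at time $t$
depends only on its own cache, on $r_t$, and on the cache of $R$ at access $t$.
In particular, $R'$ is online if $R$ is.
\end{theorem}

\begin{proof}
Let $A_t$ be the cache of $R$ at access $t$ and $Q_t$ the set of ancestors of
$r_t$, with $A_0=Q_0=\emptyset$. Put $B_t=A_t\cup Q_t$ and $G_t=\sigma(B_t)$.
Then $Q_t=\sigma(Q_t)\subseteq G_t$, and $|G_t|\le W+d$ because
$r_t\in A_t\cap Q_t$. Moreover,
\begin{equation}\label{eq:move}
|G_t\setminus G_{t-1}|\ \le\ |B_t\setminus B_{t-1}|\ \le\ |A_t\setminus A_{t-1}|.
\end{equation}
The first inequality holds because $G_t\cap G_{t-1}$ contains
$\sigma(B_t\cap B_{t-1})$ and $\sigma$ preserves sizes. The second holds because
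$Q_t\subseteq Q_{t-1}\cup\{r_t\}$ and $r_t\in A_t$.

We let $R'$ follow $G_t$ lazily, a standard device~\cite{MMS}. If $r_t$ is
missing and the cache is full, $R'$ evicts a deepest cached node outside $G_t$.
There is one, since at most $W+d-1$ nodes of $G_t$ are cached. As $G_t$ is an
initial segment containing $r_t$, this node has no cached proper descendant and
is not an ancestor of $r_t$. The parent of $r_t$, if any, is $r_{t-1}$ and is
therefore still cached when $r_t$ is inserted. So $R'$ has ISP.

Consider the number of nodes of $G_t$ that $R'$ does not hold. It starts at zero
and is never negative. Passing from $G_{t-1}$ to $G_t$ increases it by at most
$|G_t\setminus G_{t-1}|$, an eviction by $R'$ leaves it unchanged, and an
insertion by $R'$ decreases it by one. By~\eqref{eq:move}, the cost of $R'$ is at
most $\sum_t|A_t\setminus A_{t-1}|$, which is at most the cost of $R$.
\end{proof}

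\section{Discussion}\label{sec:discussion}

\subsection{What Has Become Simpler?}

The proof in~\cite{JM} starts from the optimality of Belady's rule and shows
that this rule splits each translation into a regular phase and a round robin
phase. It simulates the rule by a strategy with one special cell, keeping track
of a partial bijection between the two caches. It then simulates that strategy
by one with $d$ marked cells, makes the result lazy, and turns it into ISMIN by
an exchange argument.

The route through~\cite{Zhang} is much shorter. It consists of these steps:
\begin{enumerate}
\item Use $d$ additional cells to make an optimal strategy hold each path all at
once.
\item Double every translation, and note that the repetition costs this strategy
nothing.
\item Show that, on the doubled sequence, Belady's rule never evicts from the
current path, evicts descendants first, and hence acts like ISMIN.
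\item Invoke the optimality of Belady's rule.
\end{enumerate}
Our proof keeps only the observation about descendants from the third step, as
Lemma~\ref{lem:keep}. It changes neither the competitor nor the sequence, and it
has no theorem to invoke.

\subsection{What about Belady's Theorem?}

Belady's theorem is a special case of what we have proved. For $d=1$, regard the
leaves as pages. With $k+1$ cells, ISMIN holds the root and applies Belady's
rule to the other $k$ cells, while a competitor may hold the root and apply any
paging strategy. So Theorem~\ref{thm:sharp} implies that Belady's rule is
optimal. We claim no novelty for this case. It does explain why the proof is
short: a counting argument for ordinary paging still works if up to $d$ cells
are wasted, provided that the cache is larger by $d$.

\section{Conclusions}

We have shown that the inequality $\ISMIN(W+d)\le\MIN(W)$ follows from counting
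the nodes that are accessed after the last costly eviction. The count also
explains the additive term. At that eviction, the only cached nodes that may be
of no further use are ancestors of the node being accessed, and the initial
segment property forces ISMIN to keep them. The argument is short enough to be
taught together with the model.

\begin{thebibliography}{99}

\bibitem{Belady}
L.~A. Belady.
A study of replacement algorithms for a virtual-storage computer.
\emph{IBM Systems Journal} 5(2):78--101, 1966.

\bibitem{TreeCaching}
M.~Bienkowski, J.~Marcinkowski, M.~Pacut, S.~Schmid, and A.~Spyra.
Online tree caching.
In \emph{SPAA}, 2017. See also arXiv:1602.08563.

\bibitem{CE}
E.~G. Coffman, Jr. and J.~Eve.
File structures using hashing functions.
\emph{Communications of the ACM} 13(7), 1970.

\bibitem{Dallot}
J.~Dallot, A.~Jafari Fesharaki, M.~Pacut, and S.~Schmid.
Dependency-aware online caching.
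arXiv:2401.17146.

\bibitem{DH}
C.~D\"urr and M.~Hurand.
Finding total unimodularity in optimization problems solved by linear programs.
\emph{Algorithmica} 59, 2011.

\bibitem{JM}
T.~Jurkiewicz and K.~Mehlhorn.
On a model of virtual address translation.
arXiv:1212.0703. Preliminary version: The cost of address translation, in
\emph{ALENEX}, pages 148--162, 2013.

\bibitem{Lee}
M.-K. Lee, P.~Michaud, J.~S. Sim, and D.~Nyang.
A simple proof of optimality for the MIN cache replacement policy.
\emph{Information Processing Letters} 116(2):168--170, 2016.

\bibitem{MMS}
M.~S. Manasse, L.~A. McGeoch, and D.~D. Sleator.
Competitive algorithms for server problems.
\emph{Journal of Algorithms} 11(2):208--230, 1990.

\bibitem{Mari}
M.~Mari, A.~Mukherjee, R.~Ren, and P.~Sankowski.
From paging to prefetching with predictions.
arXiv:2401.05834.

\bibitem{ST}
D.~D. Sleator and R.~E. Tarjan.
Amortized efficiency of list update and paging rules.
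\emph{Communications of the ACM} 28(2):202--208, 1985.

\bibitem{VanRoy}
B.~Van Roy.
A short proof of optimality for the MIN cache replacement algorithm.
\emph{Information Processing Letters} 102, 2007.

\bibitem{Vogler}
W.~Vogler.
Another short proof of optimality for the MIN cache replacement algorithm.
\emph{Information Processing Letters} 106, 2008.

\bibitem{Zhang}
Y.~Zhang.
The convexity law of prefix caching: The price of prefix-closure,
throughput-tail-latency tradeoffs, and competitive eviction.
arXiv:2612.43476.

\end{thebibliography}
\end{document}
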